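\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Gc}{{\mathcal{G}^C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fans and the generic identification of total effects in Cluster-DAGs with cycles}
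\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus of cyclic cluster-DAGs decides when a rule applies, but not when a total effect is identifiable. We give a necessary and sufficient criterion for generic linear Gaussian models. The obstruction is a \emph{fan}, a directed cycle in which one cluster points to all the others. Without confounding between clusters, an effect is generically identifiable if and only if no fan contains both a treatment and a cluster that reaches the outcome while avoiding the treatments. The criterion takes polynomial time, is sound for all cardinalities, and is complete once the clusters on cycles have three variables. It also holds nonparametrically at faithful distributions. In linear models it extends to experiments, and to confounding that avoids the fans and creates no bow. Under arbitrary confounding, with at least three variables per cluster, all effects are generically identifiable if and only if no two clusters are joined by two edges. Finally, some identifiable effects have no cluster-level formula and require exponentially many independence tests.
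\end{abstract}

\section{Definitions and notations}

\paragraph{Notations.} Variables are written in lowercase, clusters in uppercase, and sets of clusters in calligraphic letters. The clusters partition the set $\V$ of variables, and $\cl(v)$ is the cluster of $v$. A set of clusters is identified with the set of its variables. An edge or a path \emph{crosses} a set $S$ if exactly one of its two ends is in $S$.

\paragraph{Separation.} Causal diagrams are acyclic directed mixed graphs (ADMGs). We use d-separation in its form for walks \citep{koster}: $u,w\notin Z$ are d-connected given $Z$ if and only if some walk from $u$ to $w$ has all its colliders in $Z$ and all its non-colliders outside $Z$. A distribution is \emph{faithful} to a diagram if its conditional independences are exactly the d-separations of the diagram.

\begin{definition}[Cluster-DAG; \citealp{anand,note}]
A C-DAG $\Gc$ is a mixed graph on clusters of given cardinalities, in which directed cycles and self-loops may occur. An ADMG $G$ on $\V$ is \emph{compatible} with $\Gc$ if replacing each variable by its cluster maps the edges of $G$ onto those of $\Gc$. We assume that a compatible graph exists.
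\end{definition}

A \emph{cycle} of $\Gc$ always means a directed cycle through at least two clusters. A cluster is \emph{confounded} if a bidirected edge joins it to another cluster. A \emph{bow} is a pair of distinct clusters with both $U\to V$ and $U\leftrightarrow V$. None of our hypotheses restricts the arrows or the confounding inside a cluster.

\paragraph{Linear models.} A linear model on $G$ is a pair $\theta=(\Lambda,\Omega)$, where $\Lambda_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The errors
\[
\varepsilon_v=v-\sum_u\Lambda_{vu}u
\]
are centered Gaussian with covariance $\Omega$. The variables then have covariance $\Sigma(\theta)=(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$. The models on $G$ form an open subset of a Euclidean space, and ``almost every'' refers to its Lebesgue measure. Every model satisfies the d-separations of $G$, and almost every model is faithful \citep{spirtes}.

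Linear combinations of the variables form a Euclidean space whose inner product $\ip{\cdot}{\cdot}$ is the covariance. The errors are a basis of this space. The \emph{error space} of $S\subseteq\V$ is
\[
E_\theta(S)=\Span\{\varepsilon_v: v\in S\}.
\]

\paragraph{Total effects.} Let $\X$ and $\Y$ be disjoint sets of clusters. The total effect $\tau(\theta)$ is the matrix of the linear map $x\mapsto\mathbb{E}[\Y\mid do(\X=x)]$. Let $\D$ be the set of clusters that have a directed path to $\Y$ in $\Gc\setminus\X$, including the clusters of $\Y$. All parents of $\D$ lie in $\D\cup\X$. The mean of $\D$ under $do(\X=x)$ is thus the unique solution of the equations $\varepsilon_v=0$, $v\in\D$, with $\X=x$. In particular,
\begin{equation}\label{eq:span}
E_{\theta'}(\D)=E_\theta(\D)\quad\Longrightarrow\quad\tau(\theta')=\tau(\theta).
\end{equation}

\section{Main problem}

For acyclic C-DAGs, \citet{anand} characterize the nonparametrically identifiable effects. For C-DAGs with cycles, \citet{note} characterizes the d-separations common to all compatible graphs. \citet{yvernes} derive a calculus that is \emph{atomically} complete: a rule that it rejects fails in some compatible graph. \citet{ferreira} prove atomic completeness of the usual rules when no singleton lies on a cycle. They also introduce SC-hedges as an obstruction to identification at all positive distributions, and point out that this is not a complete criterion.

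These results do not decide whether the data and the C-DAG determine an effect. The difficulty is that compatible graphs order the variables differently. An effect may be identifiable in each of them, while two of them explain the same data and disagree on the effect.

\begin{definition}[Generic identifiability]\label{def:generic}
Let $\theta$ be a linear model on a compatible graph. A \emph{competitor} of $\theta$ is a linear model $\theta'$, on any compatible graph, with $\Sigma(\theta')=\Sigma(\theta)$. The effect of $\X$ on $\Y$ is \emph{generically identifiable} if, for every compatible $G$ and almost every $\theta$ on $G$, all competitors of $\theta$ satisfy $\tau(\theta')=\tau(\theta)$.
\end{definition}

For a single graph this is the usual notion for linear models \citep{foygel}. The true graph is arbitrary, and nothing is assumed about the parameters of the competitor. A generically identifiable effect can therefore be read from any compatible model that reproduces the covariance.

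\begin{problem}\label{pb}
Decide from $\Gc$, $\X$ and $\Y$ whether the total effect is generically identifiable.
\end{problem}

An SC-hedge is present as soon as a cycle meets both $\X$ and $\D$. We show that generically only a special kind of cycle matters, which we call a fan. Theorem~\ref{th:criterion} solves Problem~\ref{pb} for a class containing all C-DAGs without confounding between clusters, when the clusters on cycles have at least three variables. Theorems~\ref{th:all}, \ref{th:nonparametric} and~\ref{th:experiments} treat the identification of all effects under arbitrary confounding, nonparametric models, and experiments.

Two earlier results are close to ours. \citet{brito} prove generic identifiability for one known ADMG without bows, and Theorem~\ref{th:all} extends this to an unknown graph with an unknown order. \citet{perkovic} characterizes identifiability within a Markov equivalence class restricted by background knowledge. Competitors there have the same skeleton as the true graph, so only cycles of length two can matter. Our competitors may have more edges.

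\section{A useful way to sort an order}

This section concerns a single ADMG. We ask when an order that is not topological still gives the right mechanism for a set of variables.

\begin{definition}[Inversion]
Let $G$ be an ADMG and $\prec$ a total order on its vertices. An \emph{inversion} is a directed path $a_0\to\dots\to a_m$ of $G$, with $m\ge1$, such that $a_m\prec a_i$ for all $i<m$.
\end{definition}

The next proof removes childless vertices one at a time, an idea used by \citet{chickering} to prove Meek's conjecture.

\begin{theorem}[Sorting]\label{th:sort}
Suppose that no bidirected edge and no inversion crosses $S$. Then $\prec$ can be turned into a topological order of $G$ by exchanges of consecutive vertices $v,w$, each of which satisfies one of the following conditions:
\begin{enumerate}
\item $v$ and $w$ are both in $S$ or both outside $S$;
\item $v$ and $w$ are d-separated by the set of vertices placed before both.
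\end{enumerate}
\end{theorem}

\begin{proof}
We argue by induction on the number of vertices. Take a vertex $v$ without children and move it to the last position, one exchange at a time. When it passes $w$, the vertices placed before both are $Z=\{z: z\prec w\}\setminus\{v\}$. Suppose that Condition 2 fails.

Take a shortest walk connecting $v$ and $w$ given $Z$. Neither $v$ nor $w$ is an inner vertex of this walk. Hence its colliders are $\prec w$ and its inner non-colliders are $\succ w$. Cut the walk at its colliders. Each piece consists of two directed paths, possibly of length zero, descending to the two ends of the piece. They start either at a common vertex or at the two ends of a bidirected edge.

Consider one of these paths, of positive length. Its last vertex is $v$, $w$ or a collider, so it is $\preceq w$. Each of its other vertices carries the tail of an arrow of the walk, so it is neither a collider nor $v$, and is $\succeq w$. The path is therefore an inversion. Thus the walk is a concatenation of bidirected edges and inversions, traversed in either direction. None of them crosses $S$, so Condition 1 holds.

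Once $v$ is last, delete it. This creates no inversion. Since $v$ has no child, it changes no d-separation among the other vertices, and the induction hypothesis sorts them.
\end{proof}

In a linear model, let $e^\prec_v$ be the residual of the regression of $v$ on $\{u:u\prec v\}$, and let $E_\prec(S)=\Span\{e_v^\prec:v\in S\}$. This space depends only on $\Sigma$, $\prec$ and $S$.

\begin{corollary}\label{cor:sort}
Under the hypothesis of Theorem~\ref{th:sort}:
\begin{enumerate}
\item every linear model $\theta$ on $G$ satisfies $E_\prec(S)=E_\theta(S)$;
\item every structural causal model with diagram $G$ and positive density $p$ satisfies $\prod_{v\in S}p(v\mid\{u:u\prec v\})=p(S\mid do(\V\setminus S))$.
\end{enumerate}
\end{corollary}

\begin{proof}
An exchange of $v$ and $w$ affects only the terms indexed by $v$ and $w$. It always preserves $\Span\{e_v^\prec,e_w^\prec\}$ and the product of the two conditional densities. Under Condition 2 it preserves each term. We may thus assume that $\prec$ is topological.

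The second identity is then the factorization into c-components of \citet{tian}. For the first, every initial segment of variables has the same span as its errors. So the $e_v^\prec$ are obtained by Gram--Schmidt orthogonalization of the $\varepsilon_v$. As $E_\theta(S)\perp E_\theta(\V\setminus S)$, this process acts separately on the two spaces.
\end{proof}

A topological order has no inversion. For such an order, the corollary applies to every set crossed by no bidirected edge.

\section{Fans and their basic properties}

\begin{definition}[Fan, block]
A \emph{fan} with \emph{hub} $H$ is a cycle
\[
H\to A^0\to\dots\to A^{m-1}\to H,\qquad m\ge1,
\]
of $\Gc$ such that $H\to A^i$ for every $i$. The \emph{blocks} of $\Gc$ are the classes of the smallest equivalence relation on clusters in which the clusters of each fan are equivalent.
\end{definition}

Figure~\ref{fig:fan} shows a fan. Every cycle of length two is a fan, and every fan contains one, namely $H\rightleftarrows A^{m-1}$. A block lies inside a strongly connected component, but can be much smaller. If $\Gc$ has no cycle of length two, every block is a single cluster.

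\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth]
\node (H) at (1.2,1.3) {$H$};
\node (A0) at (0,0) {$A^0$};
\node (A1) at (1.2,0) {$A^1$};
\node (A2) at (2.4,0) {$A^2$};
\draw (H)--(A0); \draw (H)--(A1); \draw (A0)--(A1); \draw (A1)--(A2);
\path (H) edge[bend right=12] (A2);
\path (A2) edge[bend right=25] (H);
\begin{scope}[xshift=4cm]
\node (h) at (1.2,1.3) {$h$};
\node (a0) at (0,0) {$a_0$};
\node (a1) at (1.2,0) {$a_1$};
\node (a2) at (2.4,0) {$a_2$};
\draw (a0)--(a1); \draw (a1)--(a2); \draw (a2)--(h);
\end{scope}
\begin{scope}[xshift=8cm]
\node (k) at (1.2,1.3) {$h$};
\node (b0) at (0,0) {$a_0$};
\node (b1) at (1.2,0) {$a_1$};
\node (b2) at (2.4,0) {$a_2$};
\draw (k)--(b0); \draw (k)--(b1); \draw (k)--(b2);
\draw (b0)--(b1); \draw (b1)--(b2);
\end{scope}
\end{tikzpicture}
\caption{A fan (left), a chain along it (middle), and a second graph that reproduces every distribution of the chain (right).}
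\label{fig:fan}
\end{figure}

\begin{proposition}\label{prop:basic}
The blocks of a C-DAG with $k$ clusters and $e$ edges can be computed in time $O(k(k+e))$. Moreover, $\D$ is a union of blocks if and only if no fan meets both $\X$ and $\D$.
\end{proposition}

\begin{proof}
A cluster $U\ne H$ lies on a fan with hub $H$ if and only if it reaches $H$ in the subgraph induced by $H$ and its children. One search per hub thus suffices.

Next, $\D$ fails to be a union of blocks exactly when some fan meets both $\D$ and its complement. Such a fan has an arrow entering $\D$, and the tail of this arrow is in $\X$. The converse holds because $\X\cap\D=\emptyset$.
\end{proof}

To build examples we must complete a partial graph into a compatible one. We adapt the minimal compatible graph of \citet{note}. Choose variables $V^-,V^+$ in each cluster $V$, distinct unless $V$ is a singleton. The \emph{padding} $J$ has an arrow $U^-\to V^+$ for each $U\to V$ of $\Gc$, and an edge $U^-\leftrightarrow V^+$ for each $U\leftrightarrow V$, self-loops included.

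\begin{proposition}[Padding]\label{prop:pad}
Let $F$ be an ADMG whose edges map to edges of $\Gc$. Suppose that, in every cluster $V$ that lies on a cycle or contains an arrow of $F$, the variables $V^-,V^+$ are distinct and meet no edge of $F$. Then $F\cup J$ is compatible.
\end{proposition}

\begin{proof}
Only acyclicity needs checking. A directed cycle of $F\cup J$ would stay inside one strongly connected component of $\Gc$. If this component is a single cluster containing no arrow of $F$, it contains at most the arrow $V^-\to V^+$. Otherwise, inside the component, the arrows of $F$ and those of $J$ share no vertex. The former are acyclic, and the latter go from minus variables to plus variables.
\end{proof}

We allow confounding between clusters under the following assumption. It holds if no cluster is confounded. It also holds if no two clusters are joined by two edges, whatever the cycles and the confounding.

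\begin{assumption}\label{as}
$\Gc$ has no bow, and no cluster on a fan is confounded.
\end{assumption}

\section{Competitors in C-DAGs}

We show that the order of a competitor can invert paths of the true graph only inside blocks. Conversely, every fan yields a competitor.

\subsection{The order of a competitor}

\begin{definition}[Closed order]
Variables $u\prec w$ are \emph{linked} if $\cl(u)=\cl(w)$, or $\cl(u)\to\cl(w)$, or $\cl(u)\leftrightarrow\cl(w)$. The order $\prec$ is \emph{closed} for $G$ if, whenever the two ends of a directed path of $G$ precede all its inner vertices, these ends are linked. This includes paths with a single arrow.
\end{definition}

The pairs concerned are the analogues of the fill-in edges of vertex elimination \citep{rose}. We need three constructions to prove that the order of a competitor is closed.

\paragraph{Reduced errors.} For a model $\theta$ on a compatible graph and a cluster $V$, put $\eta_V(\theta)=(I-\Lambda_{VV})^{-1}\varepsilon_V$. The $\eta_v(\theta)$, $v\in V$, span $E_\theta(V)$ and have two properties.
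\begin{itemize}
\item[(R1)] $\eta_v(\theta)-v$ is a combination of variables $u\notin V$ that have a directed path to $v$ whose other vertices are all in $V$.
\item[(R2)] $\eta_u(\theta)\perp\eta_v(\theta)$ if $\cl(u)$ and $\cl(v)$ are distinct and not joined by a bidirected edge.
\end{itemize}

\paragraph{Recursive residuals.} For an order $\prec$, let
\[
\Pa_\prec(v)=\{u\prec v:\ \cl(u)\neq\cl(v),\ \cl(u)\to\cl(v)\}.
\]
Following the stepwise inversion of \citet{drton}, define $r_v$ successively along $\prec$ by
\begin{equation}\label{eq:residual}
r_v\in v+\Span\,\Pa_\prec(v),\qquad r_v\perp r_u\ \text{ for all }u\in\Pa_\prec(v).
\end{equation}
This is a square linear system with matrix $(\ip{r_u}{z})_{u,z\in\Pa_\prec(v)}$. It depends only on $\Sigma$ and $\prec$.

\paragraph{Regular models.} Fix a compatible graph $G$. At $\theta=(0,I)$ all these matrices are identity matrices. Their determinants and the products $\ip{r_u}{r_w}$ are therefore rational functions of $\theta$, defined near $(0,I)$. Call $\theta$ \emph{regular} if, for every order, all the determinants are nonzero at $\theta$, and each $\ip{r_u}{r_w}$ that vanishes at $\theta$ vanishes identically. There are finitely many orders, so almost every $\theta$ is regular.

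\medskip
For a directed path $\pi$ of $G$, let $\theta_{\pi,t}$ be the model with $\Omega=I$, coefficient $t$ on the arrows of $\pi$, and coefficient $0$ elsewhere. We compare models by specializing to these parameters. A similar reduction to subgraphs is used by \citet{nowzohour} for bow-free diagrams.

\begin{lemma}\label{lem:closed}
Suppose that $\Gc$ has no bow. Let $\theta$ be a regular model on $G$, let $\theta'$ be a competitor on $G'$, and let $\prec$ be a topological order of $G'$. Then $\eta_v(\theta')=r_v$ for all $v$, and $\prec$ is closed for $G$.
\end{lemma}

\begin{proof}
By (R1), (R2) and the absence of bows, the $\eta_v(\theta')$ satisfy \eqref{eq:residual}. The solution is unique by regularity, so $\eta_v(\theta')=r_v$.

Let $\pi$ be a directed path of $G$, of length $\ell$, whose ends $u\prec w$ precede its inner vertices. Suppose that they are not linked. Applying (R2) to $\theta'$ gives $\ip{r_u}{r_w}=0$ at $\theta$, hence identically.

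Evaluate this function at $\theta_{\pi,t}$ with $t\ne0$ small. Among the variables $\preceq w$, only $u$ and $w$ lie on $\pi$, so they form the only correlated pair. Since $u\notin\Pa_\prec(w)$, the solution of \eqref{eq:residual} is $r_v=v$ for all $v\preceq w$. Thus $\ip{r_u}{r_w}=\ip{u}{w}=t^\ell\neq0$, a contradiction.
\end{proof}

\subsection{Blocks have identifiable mechanisms}

\begin{lemma}[Inversions produce fans]\label{lem:fan}
Under Assumption~\ref{as}, let $\prec$ be closed for a compatible graph $G$. The clusters of the two ends of an inversion are equal, or are joined by a chain of overlapping fans that use only clusters met by the inversion. In particular, no inversion crosses a block.
\end{lemma}

\begin{proof}
We use induction on the length of the inversion $a_0\to\dots\to a_m$. Let $a_j$ be the $\prec$-first of $a_0,\dots,a_{m-1}$. If $j>0$, the subpaths from $a_0$ to $a_j$ and from $a_j$ to $a_m$ are shorter inversions, and we are done.

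We may thus assume that $a_m\prec a_0$ precede all the inner vertices, and that $A=\cl(a_0)$ differs from $H=\cl(a_m)$. There are two cases.
\begin{itemize}
\item \emph{All of $a_1,\dots,a_m$ lie in $H$.} Then $A\to H$. Since $a_m$ and $a_0$ are linked and there is no bow, $H\to A$. So $H\rightleftarrows A$ is a fan.

\item \emph{Some $a_i$ with $i\geq1$ lies outside $H$.} Every proper final part of the path is a shorter inversion. By induction, $a_1,\dots,a_m$ lie in the block of $H$. This block has at least two clusters, so each of its clusters lies on a fan and is not confounded.

Put $c_0=a_0$. As long as $c_i\ne a_{m-1}$, let $c_{i+1}$ be the $\prec$-first vertex of the path strictly between $c_i$ and $a_m$. This gives
\[
a_m\prec c_0\prec c_1\prec\dots\prec c_s=a_{m-1}.
\]
The subpath from $c_i$ to $c_{i+1}$ and the subpath from $c_i$ to $a_m$ have their ends before their inner vertices. So the pairs $c_i\prec c_{i+1}$ and $a_m\prec c_i$ are linked. Each pair contains one of $a_1,\dots,a_m$, so it is not linked by a bidirected edge between distinct clusters.

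Consequently each $\cl(c_i)$ is $H$ or a child of $H$. Moreover, in the sequence $\cl(c_0),\dots,\cl(c_s),H$, each term equals the next or points to it; the last step comes from $a_{m-1}\to a_m$. Extract from this sequence a directed path from $A$ to $H$. With $H\to A$, it forms a fan with hub $H$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{th:blocks}
Under Assumption~\ref{as}, let $\theta$ be a regular model on a compatible graph $G$. Then $E_{\theta'}(\B)=E_\theta(\B)$ for every competitor $\theta'$ and every block $\B$.
\end{theorem}

\begin{proof}
Let $\prec$ be a topological order of the graph of $\theta'$. By Lemmas~\ref{lem:closed} and~\ref{lem:fan}, no inversion of $G$ crosses a block. By Assumption~\ref{as}, a block either has no confounded cluster or is a single confounded cluster.

If $\B$ has no confounded cluster, Corollary~\ref{cor:sort} applies to both models and gives
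\begin{equation}\label{eq:unconfounded}
E_{\theta'}(\B)=E_\prec(\B)=E_\theta(\B).
\end{equation}

For the other blocks, we prove by induction along $\prec$ that $\eta_v(\theta)=r_v$ for every $v$ in a confounded cluster $V$. Since $r_v=\eta_v(\theta')$, this will finish the proof. It suffices to check both parts of \eqref{eq:residual}.
\begin{itemize}
\item Let $u\ne v$ occur in $\eta_v(\theta)$. By (R1), $G$ has a path $u\to v_1\to\dots\to v_j=v$ with $u\notin V$ and all $v_i\in V$. If $v\prec u$, the $\prec$-first vertex of this path is some $v_i$. The subpath from $u$ to $v_i$ is then an inversion crossing the block $\{V\}$, which is impossible. Hence $u\in\Pa_\prec(v)$.

\item Let $u\in\Pa_\prec(v)$. If $\cl(u)$ is confounded, then $r_u=\eta_u(\theta)$ by induction. This is orthogonal to $\eta_v(\theta)$ by (R2), as there is no bow. Otherwise, let $\B$ be the block of $u$. By \eqref{eq:unconfounded}, $r_u=\eta_u(\theta')\in E_\theta(\B)$. This space is orthogonal to $\eta_v(\theta)$, since $v\notin\B$ and no bidirected edge crosses $\B$.\qedhere
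\end{itemize}
\end{proof}

\subsection{Fans yield competitors}

The converse does not use Assumption~\ref{as}.

\begin{proposition}\label{prop:witness}
Suppose that every cluster on a cycle has at least three variables, and that a fan meets both $\X$ and $\D$. Then there is a compatible graph $G$ on which almost every model $\theta$ has a competitor $\theta'$ with $\tau(\theta')\neq\tau(\theta)$. The two models also agree under every intervention on a set of clusters that contains all or none of the clusters of the fan.
\end{proposition}

\begin{proof}
Write the fan as $H\to A^0\to\dots\to A^{m-1}\to H$. Deleting $A^0,\dots,A^{i-1}$ leaves a fan for every $i<m$. We may thus assume that $A^0$ is the only cluster of the fan on the other side of $\D$ from $H$. As the parents of $\D$ are in $\D\cup\X$, one of the following holds:
\begin{itemize}
\item[(a)] $H\in\X$, and $A^0$ is the only cluster of the fan in $\D$;
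\item[(b)] $A^0\in\X$, and all the other clusters of the fan are in $\D$.
\end{itemize}
Take a shortest directed path inside $\D$ from the fan to $\Y$. It may have length zero, and it meets the fan only at its first cluster. Pick one variable in each cluster of the fan and of this path, avoiding $V^-$ and $V^+$ in the clusters on cycles. Call those of the fan $a_0,\dots,a_{m-1}$ and $h=a_m$. Let $\rho$ be the directed path on the picked variables that corresponds to the chosen path, and let $y$ be its last vertex. Define
\begin{align*}
G&=\{a_0\to\dots\to a_{m-1}\to h\}\cup\rho\cup J,\\
G'&=\{a_0\to\dots\to a_{m-1}\}\cup\{h\to a_i:i<m\}\cup\rho\cup J.
\end{align*}
Both graphs are compatible by Proposition~\ref{prop:pad}.

In any model $\theta$ on $G$, the variables $a_0,\dots,a_{m-1},h$ form a Gaussian Markov chain, independent of the errors of all other variables. Its density can be written as
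\[
p(h)\,p(a_0\mid h)\prod_{i=1}^{m-1}p(a_i\mid a_{i-1},h).
\]
Replace the equations of these variables by the corresponding regressions, and keep the other equations. This defines a competitor $\theta'$ on $G'$, which is a rational function of $\theta$. The two models also agree under interventions that set all or none of $a_0,\dots,a_m$.

It remains to show that the rational function $\tau(\theta')-\tau(\theta)$ is not identically zero. Take $\Omega=I$, coefficient $1$ on the chain and on $\rho$, and coefficient $0$ elsewhere. The chain is then a random walk.

In case (a), the entry of $\tau$ from $h$ to $y$ is $0$ for $\theta$, and $\ip{a_0}{h}/\ip{h}{h}=1/(m+1)$ for $\theta'$. In case (b), $\rho$ starts at some $a_i$ with $1\le i\le m$. The entry from $a_0$ to $y$ is $1$ for $\theta$. For $\theta'$ it is the coefficient of $a_0$ in $\mathbb{E}[a_i\mid a_0,h]$, which is $1-i/m$.
\end{proof}

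\section{Solving Problem~\ref{pb}}

\begin{theorem}[Fan criterion]\label{th:criterion}
Let $\Gc$ satisfy Assumption~\ref{as}, and suppose that every cluster on a cycle has at least three variables. There is equivalence between:
\begin{enumerate}
\item the total effect of $\X$ on $\Y$ is generically identifiable;
\item no fan of $\Gc$ meets both $\X$ and $\D$.
\end{enumerate}
Condition 2 can be tested in time $O(k(k+e))$. The implication $2\Rightarrow1$ holds for all cardinalities, and $1\Rightarrow2$ holds without Assumption~\ref{as}.
\end{theorem}

\begin{proof}
The running time is given by Proposition~\ref{prop:basic}.
\begin{itemize}
\item $1\Rightarrow2$: this is the contrapositive of Proposition~\ref{prop:witness}.
\item $2\Rightarrow1$: by Proposition~\ref{prop:basic}, $\D$ is a union of blocks. Theorem~\ref{th:blocks} gives $E_{\theta'}(\D)=E_\theta(\D)$ for every regular $\theta$ and every competitor $\theta'$. We conclude by \eqref{eq:span}.\qedhere
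\end{itemize}
\end{proof}

For instance, the effect of $X$ on $Y$ is not generically identifiable in $X\to A\rightleftarrows Y\to X$, which is a fan with hub $Y$. It is generically identifiable in $X\to A\rightleftarrows B\rightleftarrows Y\to X$. It is also generically identifiable in the cycle $X\to A\to Y\to B\to X$ with $X\leftrightarrow Y$ and $A\leftrightarrow B$. All three C-DAGs are strongly connected and contain an SC-hedge.

The next theorem makes no assumption on the confounding.

\begin{theorem}[All effects]\label{th:all}
Let every cluster of $\Gc$ have at least three variables. There is equivalence between:
\begin{enumerate}
\item all total effects between sets of clusters are generically identifiable;
\item any two distinct clusters are joined by at most one edge.
\end{enumerate}
The implication $2\Rightarrow1$ holds for all cardinalities.
\end{theorem}

\begin{proof}
We treat each direction in turn.
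\begin{itemize}
\item $2\Rightarrow1$: there is no bow and no fan, so Theorem~\ref{th:criterion} applies to all $\X$ and $\Y$.
\item $1\Rightarrow2$: suppose that $U\to V$, and that $V\to U$ or $U\leftrightarrow V$. Pick $u\in U$ and $v\in V$ outside the padding. Add to $J$ the arrow $u\to v$ to get one compatible graph, and the second edge between $u$ and $v$ to get another. The two graphs generate the same covariance matrices. The effect of $u$ on $v$ is $\Lambda_{vu}$ in the first and $0$ in the second.\qedhere
\end{itemize}
\end{proof}

Without confounding between clusters, linearity is not needed. In the next statement, models are structural causal models with a compatible diagram and a positive density with respect to a product measure. Densities are compared almost everywhere.

\begin{theorem}[Nonparametric criterion]\label{th:nonparametric}
Suppose that no cluster is confounded, and that every cluster on a cycle has at least three variables. There is equivalence between:
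\begin{enumerate}
\item if a model is faithful to its diagram, then every model with the same observational distribution has the same $p(\Y\mid do(\X))$;
\item no fan of $\Gc$ meets both $\X$ and $\D$.
\end{enumerate}
The implication $2\Rightarrow1$ holds for all cardinalities.
\end{theorem}

\begin{proof}
We treat each direction in turn.
\begin{itemize}
\item $1\Rightarrow2$: almost every model $\theta$ of Proposition~\ref{prop:witness} is faithful.

\item $2\Rightarrow1$: let $G$ be the diagram of the faithful model, $G'$ that of the other model, and $\prec$ a topological order of $G'$. We claim that $\prec$ is closed for $G$.

Let $u\prec w$ be the ends of a directed path of $G$ that precede its inner vertices, and let $Z=\{z:z\prec w\}\setminus\{u\}$. The path is open given $Z$, so $u$ and $w$ are dependent given $Z$. On the other hand, the bidirected edges of $G'$ stay inside clusters. By the ordered local Markov property \citep{richardson}, the law of $w$ given its predecessors depends only on those in $\cl(w)$ or in a parent of $\cl(w)$. Hence $u$ is among them, which proves the claim.

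By Lemma~\ref{lem:fan} and Proposition~\ref{prop:basic}, no inversion of $G$ crosses $\D$. Corollary~\ref{cor:sort} shows that in both models
\[
p(\D\mid do(\X))=p(\D\mid do(\V\setminus\D))=\prod_{v\in\D}p(v\mid\{u:u\prec v\}).
\]
It remains to integrate out $\D\setminus\Y$.\qedhere
\end{itemize}
\end{proof}

We return to linear models and add experiments. Fix sets of clusters $\Z_1,\dots,\Z_q$. In Definition~\ref{def:generic}, require a competitor to reproduce also the distributions under $do(\Z_i=z)$, for all $i$ and $z$. A fan is \emph{split} if some $\Z_i$ contains some but not all of its clusters.

\begin{theorem}[Experiments]\label{th:experiments}
Under the hypotheses of Theorem~\ref{th:criterion}, the effect is generically identifiable from the observations and the experiments if and only if every fan that meets both $\X$ and $\D$ is split.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:witness}.

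For sufficiency, fix $G$. If $\pi$ is an inversion of length $\ell$ from $a$ to $b$ for an order $\prec$, then $\ip{e_b^\prec}{\varepsilon_a}$ is a rational function of $\theta$. At $\theta_{\pi,t}$ we have $e_b^\prec=b$ and $\varepsilon_a=a$, so its value is $t^\ell$. Hence almost every $\theta$ is regular and makes all these functions nonzero. Take such a $\theta$, a competitor $\theta'$, and a topological order $\prec$ for $\theta'$.

We claim that no inversion crosses a set $\Z_i$. Otherwise its ends $a,b$ lie in distinct clusters of one block $\B$, by Lemmas~\ref{lem:closed} and~\ref{lem:fan}. This block has no confounded cluster. Put $S=\B\setminus\Z_i$.

The space $E_\theta(\V\setminus\Z_i)$ consists of the linear forms that vanish on the mean vectors under all the interventions $do(\Z_i=z)$. It is therefore the same for $\theta'$. Intersecting it with $E_\theta(\B)=E_{\theta'}(\B)$ gives $E_\theta(S)=E_{\theta'}(S)$, which equals $E_\prec(S)$ by Corollary~\ref{cor:sort}. Taking orthogonal complements gives $E_\theta(\V\setminus S)=E_\prec(\V\setminus S)$. The inversion crosses $S$, so $\ip{e_b^\prec}{\varepsilon_a}=0$, a contradiction.

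Final parts of an inversion are inversions. So each inversion lies entirely inside or entirely outside each $\Z_i$, and the fans given by Lemma~\ref{lem:fan} are not split. By hypothesis, such a fan cannot meet both $\D$ and its complement, since it would then meet $\X$. Thus no inversion crosses $\D$.

For a block $\B$ without confounded clusters, Corollary~\ref{cor:sort} now gives $E_{\theta'}(\D\cap\B)=E_\theta(\D\cap\B)$. The other blocks are single clusters, covered by Theorem~\ref{th:blocks}. Hence $E_{\theta'}(\D)=E_\theta(\D)$, and \eqref{eq:span} applies.
\end{proof}

\begin{remark}
Neither hypothesis of Theorem~\ref{th:criterion} can be dropped.
\begin{itemize}
\item In $X\to A\rightleftarrows B\leftrightarrow X$, with clusters of size three, no fan meets $X$. Yet every model on the padded chain $x\to a\to b$ has a competitor on $x\to a\leftarrow b\leftrightarrow x$, and the effects of $x$ on $a$ generically differ.
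\item Take the example $A\rightleftarrows B\rightleftarrows C$ of \citet{note}, with $A=\{a\}$, $B=\{b_1,b_2\}$ and $C=\{c\}$. It has only two compatible graphs. One imposes $a\ind c\mid b_1$, the other imposes $a\ind c\mid b_2$, and a generic model of either violates the constraint of the other. All effects are generically identifiable, despite the fans.
\end{itemize}
\end{remark}

\begin{remark}
The cardinalities are used only to place the padding. Suppose that the edges of $\Gc$ are read as permissions, which a compatible graph need not use. Then all the theorems of this section hold for all cardinalities. With singleton clusters, Theorem~\ref{th:nonparametric} becomes a complete criterion for DAGs under any list of forbidden arrows, and for any sets of treatment and outcome variables.
\end{remark}

\section{Computing the effect requires looking inside the clusters}

Identifiability is decided on the C-DAG alone. We now show that the value of the effect cannot always be obtained by treating clusters as wholes. Let $\mathcal{G}^C_n$ be the C-DAG
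\[
X\to N\rightleftarrows Y\to M\rightleftarrows X,
\]
with directed self-loops on $N$ and $M$. The clusters $X$ and $Y$ have three variables, and $N$ and $M$ have $n+2$, where $n\ge2$. The blocks are $\{X,M\}$ and $\{Y,N\}$. For the effect of $X$ on $Y$ we have $\D=\{Y,N\}$, so this effect is generically identifiable.

\begin{theorem}\label{th:inside}
The following statements hold for the effect of $X$ on $Y$ in $\mathcal{G}^C_n$.
\begin{enumerate}
\item No function of $\Sigma$ gives the effect for all models. In particular, no sound calculus identifies it.
\item No function of $\Sigma$ that is invariant under linear changes of coordinates inside $N$ and inside $M$ gives the effect for almost every model of every compatible graph.
\item A deterministic algorithm that decides whether the effect is zero in every faithful linear model, using only conditional independence tests, needs at least $2^n-1$ tests in the worst case.
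\end{enumerate}
\end{theorem}

\begin{proof}
Set the padding variables aside; they form a separate component in all the graphs below. The remaining variables are $x$, $y$, $N^\circ=\{u_1,\dots,u_n\}$ and $M^\circ=\{w_1,\dots,w_n\}$. For a nonempty $T\subseteq N^\circ$, order them as $x,T,y,N^\circ\setminus T,M^\circ$. For a nonempty $T\subseteq M^\circ$, order them as $y,T,x,M^\circ\setminus T,N^\circ$. Let $G_T$ consist of $J$ and all the forward arrows that $\mathcal{G}^C_n$ allows. It is compatible by Proposition~\ref{prop:pad}.

Among the remaining variables, the only non-adjacent pairs are $(u_i,w_j)$ and $(x,y)$. A set of these variables separates $u_i$ from $w_j$ if and only if it contains $x$ and $y$. It separates $x$ from $y$ if and only if it equals $T$, because the elements of $T$ are mediators and all the others are common children. The effect of $x$ on $y$ is $\ip{x}{y}/\ip{x}{x}$ if $T\subseteq N^\circ$, and $0$ if $T\subseteq M^\circ$. The other entries of $\tau$ are zero.

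\begin{enumerate}
\item Let $\U$ be the manifold of covariance matrices of these variables with $N^\circ\ind M^\circ\mid x,y$. Put
\[
f(z)=\ip{x}{y}\ip{z}{z}-\ip{x}{z}\ip{y}{z}.
\]
Apart from the padding, the models on $G_{\{u_1\}}$ and on $G_{\{w_1\}}$ parametrize diffeomorphically the hypersurfaces $\U_1=\{f(u_1)=0\}$ and $\U_2=\{f(w_1)=0\}$ of $\U$.

Define $\Sigma^*$ as follows. The variables $x,u_1,y$ have unit variances, with $\ip{x}{u_1}=\ip{u_1}{y}=1/2$ and $\ip{x}{y}=1/4$. The variable $u_2$ is $x$ plus independent noise, and the other $u_i$ are independent noises. Finally, $M^\circ$ is a conditionally independent copy of $N^\circ$ given $x,y$. Then $\Sigma^*\in\U_1\cap\U_2$, and the two effects are $1/4$ and $0$.

\item Suppose that such a function $\Phi$ exists. By Fubini's theorem, we can fix the parameters of the padding so that $\Phi$ is correct almost everywhere on $\U_1$ and on $\U_2$.

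The change of coordinates $u_1\mapsto u_1+tu_2$ preserves $\U$, $\Phi$ and the covariance of $(x,y)$. At $\Sigma^*$, the derivative of $f(u_1+tu_2)$ at $t=0$ is $-3/8$. These changes therefore define a local diffeomorphism from $\mathbb{R}\times\U_1$ to $\U$ at $(0,\Sigma^*)$. So the entry of $\Phi$ from $x$ to $y$ equals $\ip{x}{y}/\ip{x}{x}$ almost everywhere near $\Sigma^*$ in $\U$. The same argument with $w_1,w_2$ shows that it equals $0$ almost everywhere near $\Sigma^*$, a contradiction.

\item We hide the separating set, as in the lower bounds of \citet{zhang}. Consider any test, and let $Z$ be its conditioning set without the padding variables. Two sets are d-separated exactly when all their pairs are, so the test has the same answer in all $G_T$ with $T\neq Z$. Always give this answer. Each test then excludes at most one $G_T$.

After fewer than $2^n-1$ tests, some $T\subseteq N^\circ$ and some $T\subseteq M^\circ$ remain. Faithful models have a nonzero effect in the first case and a zero effect in the second.\qedhere
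\end{enumerate}
\end{proof}

\section{Conclusion}

We have given a necessary and sufficient criterion for the generic identifiability of total effects in cluster-DAGs with cycles. Under its hypotheses, the units whose mechanisms the data determine are the blocks generated by fans, which can be much smaller than the strongly connected components. The criterion covers effects that no cluster-level formula can express.

For an individual effect, two cases remain open. With bows or confounded fans, the criterion is necessary but not sufficient. When clusters of one or two variables lie on cycles and every edge of the C-DAG must be realized, it is sufficient but not necessary.

\end{document}
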